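# Statistical Top-$k$: A Short Proof of Accuracy by Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

*Statistical top-$k$* selects about $k$ of the $d$ entries of a vector without sorting, by cutting at a quantile of a fitted Gaussian. The main theorem of the Spark Transformer paper (You et al., 2025) bounds the error in the number of selected entries for Gaussian input. Its proof estimates the error of the fitted threshold and converts it into an error in the count. This takes a chi-squared tail inequality, Gaussian tail and quantile bounds, and the Dvoretzky–Kiefer–Wolfowitz inequality.

This paper gives a short, self-contained proof that never estimates the threshold error. The number of selected entries is *independent* of the fitted threshold, and that threshold falls on each side of the true quantile with probability at least $1/18$. The tails of the count are therefore at most $18$ times those of a binomial variable. The resulting bound on the error, as a fraction of $d$, is $\sqrt{\log(6/\delta)/d}$ at confidence $1-\delta$. It is more than $8\times$ smaller than the original bound for every $k$, and it needs no condition relating $d$ to $\delta$.

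## 1 Introduction

Sparse neural networks often keep only the $k$ largest entries of an activation vector. Since sorting is slow on accelerators, a cheaper option is to fit a Gaussian to the entries and keep those above its $(1-k/d)$-quantile. Shi et al. (2019) used this idea to compress gradients. You et al. (2025) adapted it to the feed-forward and attention layers of the Spark Transformer, under the name *statistical top-$k$*.

Their main theorem (Theorem 3.1 there) concerns the number $N_k$ of entries that are kept. Suppose that the $d$ entries are i.i.d. Gaussian, $1\le k\le d-1$, $\delta\in(0,1)$ and $d\ge\max\{2,\log\frac6\delta\}$. The theorem states that, with probability at least $1-\delta$,

$$
\frac{|N_k-k|}{d}\le 4\sqrt{\frac{\log\frac6\delta}{d}}\left(1+\sqrt{-2\log\min\Big\{\frac kd,\,1-\frac kd\Big\}}\right). \tag{1}
$$

If the true mean and variance were used, the count would be binomial and such a bound would be immediate. This suggests a question:

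> *Can the count at the fitted threshold be compared directly with a binomial count?*

The existing proof takes an indirect route and meets three difficulties. ***(Challenge #1)** The threshold depends on the entries being counted.* The proof therefore controls all thresholds at once, using the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Dvoretzky et al., 1956; Massart, 1990). ***(Challenge #2)** The threshold must be located with high probability.* This uses Mills' inequality and the chi-squared bound of Laurent and Massart (2000). ***(Challenge #3)** The threshold error must be converted into a count error.* This uses a Lipschitz estimate and a quantile bound, and it produces the factor depending on $k$ in (1).

**Contributions.** We prove a stronger form of (1) without any of these tools. A classical **independence** property of Gaussian samples shows that the count is independent of the threshold, which settles *Challenge #1*. It is then enough to know that the threshold error takes **each sign** with probability bounded away from zero, which removes *Challenge #2*. Finally, **monotonicity** of the count in the threshold replaces the estimates of *Challenge #3*. The complete proof is in Appendix A.1.

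## 2 Statistical Top-$k$

Let $\boldsymbol x\in\mathbb R^d$ with $d\ge2$. Write

$$
\bar x=\frac1d\sum_{i=1}^d x_i,\qquad s=\sqrt{\frac1{d-1}\sum_{i=1}^d(x_i-\bar x)^2},\qquad q_k=\Phi^{-1}\Big(1-\frac kd\Big),
$$

where $\Phi$ is the standard Gaussian distribution function and $1\le k\le d-1$. The fitted threshold and the number of selected entries are

$$
\theta_k=\bar x+s\,q_k,\qquad N_k=\#\{i: x_i>\theta_k\}.
$$

All logarithms are natural.

### 2.1 Binomial Comparison

For entries drawn i.i.d. from $\mathcal N(\mu,\sigma^2)$, the count at the true quantile is

$$
B_k=\#\{i:x_i>\mu+\sigma q_k\}\sim\operatorname{Binomial}(d,k/d).
$$

Suppose that $N_k$ is too large. If the fitted threshold also lies above the true quantile, then $B_k\ge N_k$, so $B_k$ is too large as well. By independence, a large value of $N_k$ does not change the chance that the threshold lies there. A fixed fraction of the failures of $N_k$ are therefore failures of $B_k$, and the same reasoning applies when $N_k$ is too small.

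**Theorem 2.1.** *Let $d\ge2$ and $1\le k\le d-1$, and let $x_1,\dots,x_d$ be i.i.d. $\mathcal N(\mu,\sigma^2)$ with $\sigma>0$. For every $t>0$,*

$$
\Pr(|N_k-k|\ge t)\;\le\;18\Pr(|B_k-k|\ge t)\;\le\;36\,e^{-2t^2/d}. \tag{2}
$$

*In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\frac{|N_k-k|}{d}\le\sqrt{\frac{\log\frac6\delta}{d}}. \tag{3}
$$

The right side of (1) is at least $4(1+\sqrt{2\log2})>8$ times that of (3). Theorem 2.1 thus implies the theorem of You et al. over its whole range of parameters, and shows that the hypothesis $d\ge\log\frac6\delta$ can be dropped.

### 2.2 Further Consequences

The comparison also carries other inequalities for i.i.d. samples over to statistical top-$k$. We record two, proved in Appendix A.2. Neither is needed for Theorem 2.1.

**Proposition 2.2.** *Under the assumptions of Theorem 2.1, the following hold.*

*(i) Let $\delta\in(0,1)$ and $\ell=\log\frac{36}\delta$. With probability at least $1-\delta$,*

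$$
|N_k-k|\le\sqrt{2k(1-k/d)\,\ell}+\tfrac23\ell. \tag{4}
$$

*(ii) For every $t>0$,*

$$
\Pr\Big(\max_{1\le k\le d-1}|N_k-k|>t\Big)\le36\,e^{-2t^2/d}.
$$

Part (i) shows that $N_k/k\to1$ in probability whenever $k\to\infty$, however fast $d$ grows. Part (ii) shows that (3) holds for all $k$ simultaneously.

**Size of the bounds.** The feed-forward layers of the Spark Transformer have $d=13824$ and $k=1106$. For Gaussian input and $\delta=0.01$, the bounds on $|N_k-k|$ given by (1), (3) and (4) round up to $3863$, $298$ and $135$, respectively.

### 2.3 Comparison with the Original Proof

The table lists what each proof uses, apart from the distributions of $\bar x$ and $s$, which both need.

| Task | You et al. (2025) | This paper |
|---|---|---|
| Fluctuation of the count | DKW with Massart's constant (cited) | One binomial tail (proved) |
| Sample mean | Mills' inequality (cited) | Symmetry |
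| Sample standard deviation | Laurent–Massart inequality (cited) | Two density ratios (computed) |
| From threshold to count | Lipschitz estimate and quantile bound | Independence and monotonicity |

We know of no other published proof of (1). Individual steps of the original can be lightened: for example, Reeve (2024) gives a short proof of DKW, and DKW could be replaced by binomial bounds at two fixed thresholds that bracket $\theta_k$. Such changes still require locating the threshold and converting its error. Our argument omits both steps.

## 3 Discussion and Related Work

The ingredients of the proof are classical. Our contribution is to combine them into the comparison (2).

### 3.1 Where do the ingredients come from?

The independence of Gaussian studentized residuals from $(\bar x,s)$ is a standard instance of the theorem of Basu (1955). The random substitution method of Durbin (1961) exploits it to remove estimated parameters from goodness-of-fit tests. Intersecting a bad event with an independent event of constant probability is the device behind the symmetrization lemma for empirical processes (Pollard, 1984, Chapter II). Its combination with monotonicity is familiar from the Poisson approximation for balls in bins (Mitzenmacher and Upfal, 2005, Chapter 5).

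It is also well known that a chi-squared variable falls on each side of its mean with probability bounded away from zero. See Sun et al. (2023, Theorem 1.1) for the probability of falling below it. We use crude constants because they have very short proofs.

### 3.2 What was known about the count?

David (1962) found the limiting distribution of the proportion of a Gaussian sample above its sample mean, which is the case $k=d/2$. The maximum in Proposition 2.2(ii), divided by $d$, is a discretized form of the statistic of Lilliefors (1967). The asymptotic theory of that statistic goes back to Kac et al. (1955), and Arcones (2006) studied its large deviations.

Apart from (1), the closest finite-sample result we know is that of Samani (2025), on the empirical distribution of the coordinates of a uniform point on a sphere. Like the proof of You et al., it combines DKW, the Laurent–Massart inequality and a perturbation estimate for $\Phi$.

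### 3.3 Beyond Gaussian input?

The independence we use comes from the Gaussian model. Like the original theorem, Theorem 2.1 makes no claim about trained activations that are only approximately Gaussian. The longer route through the threshold error does not rely on this independence, and may be easier to adapt to that setting.

## Appendix A: Proofs

Replacing each $x_i$ by $(x_i-\mu)/\sigma$ changes neither $N_k$ nor $B_k$, so we assume $\mu=0$ and $\sigma=1$ throughout.

### A.1 Proof of Theorem 2.1

*Proof.* We drop the subscript $k$ and put $m=d-1\ge1$.

**Independence.** The vector $\boldsymbol z=\boldsymbol x-\bar x\boldsymbol 1$ is the orthogonal projection of $\boldsymbol x$ onto the $m$-dimensional space $\boldsymbol 1^\perp$. It is therefore a standard Gaussian vector in that space, independent of $\bar x\sim\mathcal N(0,1/d)$. By polar coordinates, its direction is independent of its length $\sqrt m\,s$, and $s$ has density

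$$
g(r)\propto r^{m-1}e^{-mr^2/2},\qquad r>0.
$$

Thus $\bar x$, $s$ and $\boldsymbol u=\boldsymbol z/s$ are mutually independent. Since $N=\#\{i:u_i>q\}$ and $\theta=\bar x+sq$, the count $N$ is independent of $\theta$.

**Sign of the threshold error.** For $0<r<1$ we have $\log\frac{1+r}{1-r}\ge2r$, so

$$
\frac{g(1+r)}{g(1-r)}=\Big(\frac{1+r}{1-r}\Big)^{m-1}e^{-2mr}\ge e^{-2r}\ge\frac18.
$$

Integrating $g(1+r)\ge g(1-r)/8$ over $(0,1)$ gives $\Pr(s>1)\ge\Pr(s<1)/8$, that is, $\Pr(s>1)\ge1/9$.

For the other side, $\log s^2$ has density $h(y)\propto e^{m(y-e^y)/2}$ on $\mathbb R$. For $y>0$,

$$
\frac{h(-y)}{h(y)}=e^{m(\sinh y-y)}\ge1,
$$

so $\Pr(s<1)\ge1/2$.

Hence, whatever the value of $q$, each of the events $\{q(s-1)\ge0\}$ and $\{q(s-1)\le0\}$ has probability at least $1/9$. Now $\theta-q=\bar x+q(s-1)$, where $\bar x$ is symmetric and independent of $s$. Requiring both summands to have the desired sign gives

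$$
\Pr(\theta\ge q)\ge\frac1{18},\qquad\Pr(\theta\le q)\ge\frac1{18}. \tag{A.1}
$$

**Monotonicity.** If $\theta\ge q$ then $B\ge N$, and if $\theta\le q$ then $B\le N$. By independence and (A.1),

$$
\begin{aligned}
\Pr(B\ge k+t)&\ge\Pr(N\ge k+t,\ \theta\ge q)\ge\tfrac1{18}\Pr(N\ge k+t),\\
\Pr(B\le k-t)&\ge\Pr(N\le k-t,\ \theta\le q)\ge\tfrac1{18}\Pr(N\le k-t).
\end{aligned}
$$

Adding these proves the first inequality in (2).

**Binomial tail.** The second inequality in (2) is the bound of Hoeffding (1963), whose standard proof we include. Let $p=k/d$ and $\psi(\lambda)=\log(1-p+pe^\lambda)-p\lambda$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=w(1-w)\le1/4$, where $w=pe^\lambda/(1-p+pe^\lambda)$. Hence, for all real $\lambda$,

$$
\mathbb E\,e^{\lambda(B-k)}=e^{d\psi(\lambda)}\le e^{d\lambda^2/8}.
$$

Markov's inequality with $\lambda=\pm4t/d$ gives $\Pr(|B-k|\ge t)\le2e^{-2t^2/d}$.

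Finally, take $t=\sqrt{d\log(6/\delta)}$. The right side of (2) becomes $36(\delta/6)^2=\delta^2\le\delta$, which proves (3). $\square$

### A.2 Proof of Proposition 2.2

*Proof.* (i) Let $v=k(1-k/d)$ be the variance of $B_k$. Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that, for $t>0$,

$$
\Pr(|B_k-k|\ge t)\le2\exp\Big(-\frac{t^2}{2v+2t/3}\Big).
$$

For $t=\sqrt{2v\ell}+2\ell/3$ we have $t^2-2\ell t/3=t\sqrt{2v\ell}\ge2v\ell$, so the right side is at most $2e^{-\ell}=\delta/18$. The first inequality in (2) now gives (4).

(ii) For $\varepsilon\in\{-1,1\}$, let $E_{k,\varepsilon}$ be the event that $k$ is the smallest index with $|N_k-k|>t$ and that $N_k-k$ has sign $\varepsilon$. These events partition $\{\max_k|N_k-k|>t\}$, and each depends only on $\boldsymbol u$. On $E_{k,\varepsilon}\cap\{\varepsilon(\theta_k-q_k)\ge0\}$, monotonicity gives $\varepsilon(B_k-k)\ge\varepsilon(N_k-k)>t$. By independence and (A.1),

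$$
\Pr\Big(\max_k|B_k-k|>t\Big)\ge\sum_{k,\varepsilon}\frac{\Pr(E_{k,\varepsilon})}{18}=\frac1{18}\Pr\Big(\max_k|N_k-k|>t\Big). \tag{A.2}
$$

Let $\hat F(y)=\frac1d\#\{i:x_i\le y\}$. The DKW inequality (Massart, 1990) states that, for every $\eta>0$,

$$
\Pr\Big(\sup_y|\hat F(y)-\Phi(y)|>\eta\Big)\le2e^{-2d\eta^2}.
$$

Since $|B_k-k|=d\,|\hat F(q_k)-\Phi(q_k)|$, the left side of (A.2) is at most $2e^{-2t^2/d}$, and the claim follows. $\square$
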